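# HOMOGENEITY, CONDUCTANCE, AND THE VALUE OF REGIONAL AGE DATA IN THREE-WAY MIGRATION ESTIMATION. BOUNDS AND WORST CASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An origin-destination flow matrix can be split into age groups by applying the national age profile to every flow, or by also fitting the age composition of each region's departures and arrivals. This paper studies how far apart the two estimates can be.

Let $\varepsilon$ measure the mean absolute deviation of the regional profiles from the national one, and let $\Phi>0$ be the conductance of the bipartite network of flows. For all feasible data, the relative mean deviation between the entropy estimate and the national-profile estimate is at most an absolute constant times
$$\frac{\varepsilon}{\Phi^2}+\frac{\varepsilon}{\Phi}\ln\Big(2+\frac1\varepsilon\Big).$$
The bound is independent of the numbers of regions and categories, and no strictly positive solution need exist. When $\Phi$ is below an absolute constant and $\varepsilon\le\Phi^2$, each term is attained, up to a constant factor, with at most three categories. The bound also holds for the modified Friedlander method started from the national-profile estimate, provided a positive solution exists.

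Homogeneity cannot be replaced by near redundancy of the extra data. On a network of constant conductance, the estimate from two faces can predict the third face arbitrarily well and still be far from every table that fits all three.

---

The age composition of migrants by region is costly to collect. Before collecting it, one would like to know whether it can change the estimated flows.

Willekens, Pór, and Raquillet (1979) studied this question numerically. For Austria they found an average error of about 16 percent when the total flow matrix was combined with the national age profile. The error was 12 percent when the ages of arrivals were added, and 4 percent when the ages of departures were added as well. They suggested that, beyond some level, information on age adds little, because age profiles are nearly the same everywhere. The first research topic they listed was how much has to be known, and they expected the answer to depend on homogeneity.

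The suggestion is not obviously true. The estimate from three faces has no closed form in general, and the set of tables with given faces can be as complicated as any rational polytope (De Loera and Onn 2006). A small surplus of one age group may fill a route and push the other groups onto further routes, which may fill in turn.

We show that homogeneity limits this process, at a rate governed by the conductance of the flow matrix, and we find the worst-case order of that rate. The results apply to any classification of the flows, such as age, commodity, or year.

Section 1 formulates the problem and reviews earlier work. Section 2 gives the bounds, Section 3 the worst cases, and Section 4 some open questions. The proofs are in the appendices.

## 1. PROBLEM FORMULATION

### 1.1 The Three-Faces Problem

Let $m_{ijk}\ge0$ be the flow from origin $i$ to destination $j$ in category $k$, scaled so that all flows sum to one. The three-faces (3F) problem prescribes
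$$\sum_i m_{ijk}=a_{jk},\qquad \sum_j m_{ijk}=b_{ik},\qquad \sum_k m_{ijk}=c_{ij}.\tag{1.1}$$
We always assume that (1.1) has a nonnegative solution. Write $O_i=\sum_jc_{ij}$ and $I_j=\sum_ic_{ij}$, and omit empty origins, destinations, and categories. A pair $(i,j)$ with $c_{ij}>0$ is a *route*. Any pattern of zeros in $(c_{ij})$, such as an empty diagonal, is allowed.

Let $\pi=(\pi_k)$ be a positive probability vector. The main case is the national profile $\pi_k=\sum_ib_{ik}$, but a model schedule may also be used. The *age-profile estimate* $M^o$ is
$$m^o_{ijk}=c_{ij}\pi_k .$$
With the national profile, it is the one face-one edge (1FE) estimate of Willekens et al. The two-faces (2F) estimate from flows and departures is $m^{(2)}_{ijk}=c_{ij}b_{ik}/O_i$.

Two estimates $\hat M$ use all three faces. Their objective functions are sums over routes and categories.

(i) The *entropy estimate* minimizes $\sum m_{ijk}\ln(m_{ijk}/m^o_{ijk})$ subject to (1.1). Since $\sum m_{ijk}\ln m^o_{ijk}$ is fixed by the faces, this is the maximum entropy table, whatever $\pi$ is.

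(ii) The *modified Friedlander estimate* minimizes $\sum(m_{ijk}-m^o_{ijk})^2/m_{ijk}$ subject to (1.1). Whenever it is used, we assume that some feasible table is positive in every category on every route.

Distances are measured by the relative mean deviation
$$\|M-M'\|=\sum_{i,j,k}|m_{ijk}-m'_{ijk}| .$$
This is the average absolute percentage error, written as a fraction. It never exceeds 2.

### 1.2 Heterogeneity and Conductance

The *heterogeneity* of the data is
$$\varepsilon=\sum_{i,k}|b_{ik}-O_i\pi_k|+\sum_{j,k}|a_{jk}-I_j\pi_k| .\tag{1.2}$$
It is an average, so small regions may have any profile at all. Every feasible table is at distance at least $\varepsilon/2$ from $M^o$.

The *flow network* has one node for each origin and one for each destination, and its routes have weights $c_{ij}$. The volume of a node is $O_i$ or $I_j$, so the total volume is 2. For a set $A$ of nodes, let $c(\partial A)$ be the weight of the routes with exactly one end in $A$. The *conductance* (Sinclair and Jerrum 1989) is
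$$\Phi=\min\Big\{\frac{c(\partial A)}{\operatorname{vol}(A)}:\ 0<\operatorname{vol}(A)\le1\Big\}.\tag{1.3}$$
It lies in $[0,1]$, is positive exactly when the network is connected, and depends on the total flow matrix alone.

### 1.3 Earlier Results: A Comparison

(i) *General maximum entropy problems.* Straszak and Vishnoi (2019) prove a square-root stability bound under a condition on the facets of the marginal polytope. Their constant grows with the number of constraints.

(ii) *Two-way tables.* Deligiannidis, De Bortoli, and Doucet (2024) and Duan, Lyu, and Powell (2026, Proposition 6.3) prove stability for two non-overlapping margins when the prior is within a bounded factor of a product. Chang et al. (2024) bound the error of biproportional estimates through the Fiedler eigenvalue, assuming that the true and the estimated parameters are bounded. Here the margins overlap, and no bound on the multipliers is assumed.

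(iii) *Three-way tables.* Gladkov, Kolesnikov, and Zimin (2020) construct feasible tables when every entry of every face is close to independence. Hatami and Qian (2016) show that a small fraction of the entries cannot determine a large Latin square. Both results concern dense flow patterns.

(iv) *The linearized problem.* To first order in the data, the correction to each category is an electrical flow on the network. Kelner and Maymounkov (2011) bounded the $\ell_1$ norm of such flows. Florescu et al. (2024) obtained the optimal order, which is $1/\Phi$ times the logarithm of the size of the network. Our logarithmic term is a nonlinear counterpart of their result. The term $\varepsilon/\Phi^2$ has a different cause, namely competition between categories for the same routes.

I know of no earlier bound for the 3F estimate that is independent of the size of the table and allows sparse flows and solutions on the boundary.

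## 2. BOUNDS FOR THE ENTROPY AND THE MODIFIED FRIEDLANDER ESTIMATES

Put
$$F(\varepsilon,\Phi)=\frac{\varepsilon}{\Phi^2}+\frac\varepsilon\Phi\ln\Big(2+\frac1\varepsilon\Big),\qquad F(0,\Phi)=0 .$$
This function is increasing and concave in $\varepsilon$. Throughout, $C$ denotes an absolute constant, which may change from one occurrence to the next. The proofs for this section are in Appendix A.

### 2.1 The Main Bound

**Theorem 1**

*Let the faces (1.1) be feasible, with heterogeneity $\varepsilon$ and conductance $\Phi>0$. Let $\hat M$ be the entropy estimate or, if a positive feasible table exists, the modified Friedlander estimate. Then*
$$\|\hat M-M^o\|\le C\,F(\varepsilon,\Phi).\tag{2.1}$$
*Moreover, with $\pi_{\min}=\min_k\pi_k$,*
$$\|\hat M-M^o\|\le \frac{C}{\pi_{\min}}\,\frac\varepsilon\Phi\ln\Big(2+\frac1\varepsilon\Big).\tag{2.2}$$

Bound (2.1) holds however finely the migrants are classified. Bound (2.2) shows that the term $\varepsilon/\Phi^2$ is needed only when some category is rare.

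The proof compares categories two at a time. On every route, the difference between the adjustment factors of two categories has the sign of a difference of dual variables. These differences therefore form a flow without cycles, and the amount of it that crosses any level of the dual variables is controlled by $\varepsilon$.

The difficulty is that a given pair of categories may occupy only a poorly connected part of the network. We handle this by comparing all categories, on each route, with those that the route actually carries.

### 2.2 Consequences

The first corollary gives a precise form to the suggestion of Willekens et al. It also limits the harm that correct additional data can do.

**Corollary 1**

*Under the assumptions of Theorem 1, $\|\hat M-M^{(2)}\|\le CF(\varepsilon,\Phi)$. If the true table $M$ has the faces (1.1) and $\|M-M^o\|=\eta$, then $\|\hat M-M\|\le CF(\eta,\Phi)$.*

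A country made up of almost separate migration systems has a small conductance. The second corollary covers that case.

**Corollary 2**

*Let the faces be feasible and let $\hat M$ be as in Theorem 1. Suppose that, after deleting routes of total weight $\eta$, every component that contains a route has conductance at least $\Phi>0$. Then $\|\hat M-M^o\|\le CF(\varepsilon+4\eta,\Phi)$.*

## 3. VALIDITY ANALYSIS AND WORST CASES

In this section $\pi$ is the national profile. The examples constrain every feasible table, so they apply to every method that fits the faces. They are constructed in Appendix B.

### 3.1 Both Terms Are Needed

**Theorem 2**

*There are absolute constants $\Phi_0,c_0>0$ with the following property. Let $0<\Phi\le\Phi_0$ and $0<\varepsilon\le\Phi^2$. Then there are two sets of faces, each with conductance at least $\Phi$, heterogeneity at most $\varepsilon$, and exactly one feasible table $M$, such that*

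*(i) the first has two categories of equal size, and $\|M-M^o\|\ge c_0(\varepsilon/\Phi)\ln(2+1/\varepsilon)$;*

*(ii) the second has three categories, and $\|M-M^o\|\ge c_0\,\varepsilon/\Phi^2$.*

Mixing these faces with a small share of those of $M^o$ makes a positive table feasible. By compactness, all feasible tables then remain close to $M$. For $\varepsilon>\Phi^2$, the example for $\Phi^2$ can be used. Hence, for either method, all $\varepsilon>0$, and $0<\Phi\le\Phi_0$,
$$\sup\|\hat M-M^o\|\ \asymp\ \min\{1,F(\varepsilon,\Phi)\}.\tag{3.1}$$
The supremum is over data with heterogeneity at most $\varepsilon$ and conductance at least $\Phi$, and $\asymp$ means equality up to absolute constant factors.

In example (ii), a rare category is forced to fill a set of minor routes. These routes are what keeps the network well connected. Once they are full, a very small discrepancy determines how the two main categories are divided over a long chain of routes.

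### 3.2 Homogeneity Is Needed

One might expect the third face to be unimportant whenever the other two already predict it. This is false.

**Theorem 3**

*There is an absolute constant $c_1>0$ such that, for every $\eta>0$, there are feasible faces with three categories for which*

*(i) $\Phi\ge c_1$, and $b_{ik}\ge c_1O_i$ for all $i$ and $k$;*

*(ii) $\sum_{j,k}\big|a_{jk}-\sum_im^{(2)}_{ijk}\big|\le\eta$;*

*(iii) every feasible table $M$ satisfies $\|M-M^{(2)}\|\ge c_1$.*

Thus Theorem 1 does not extend to general initial arrays, even those in which every category has a share bounded below on every route.

## 4. CONCLUSION AND FURTHER RESEARCH

Regional age data change the age-profile estimate little when the heterogeneity is small compared with the square of the conductance. For small conductance and three or more categories, this order cannot be improved in general.

Two limits of the results should be noted. First, the constants have not been optimized, so the bounds give orders of magnitude and are not numerical error bars for a particular country. Second, closeness of two estimates does not imply closeness to the true table, since the faces carry no record of a three-way interaction. This is why the last part of Corollary 1 involves the true table.

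Three questions remain open. One is the best joint dependence on $\pi_{\min}$ and $\Phi$. Another is how far an initial array may depart from a common age profile before the behavior in Theorem 3 appears, which matters for the updating of census tables. The last is the worst case for one given flow matrix, which may be much smaller than (3.1).

## APPENDIX A: PROOFS OF THEOREM 1 AND COROLLARIES 1 AND 2

### Proof of Theorem 1

Two standard devices are used. One is the level-set form of the conductance inequality (Lemma 1). The other is to test with truncated potentials and sum over dyadic ranges, as Boccardo and Gallouët (1989) do for scalar equations. Lemmas 2 to 4 make these devices available for the coupled system of categories.

#### a. Reduction and Notation

If $\varepsilon=0$, then $M^o$ is feasible and optimal. So let $\varepsilon>0$.

We may assume that a positive feasible table exists. For the entropy method, let $M_s$ be the estimate for the faces of $(1-s)\hat M+sM^o$, where $0<s<1$. These faces have the same flow matrix, heterogeneity $(1-s)\varepsilon$, and a positive feasible table. The objective value of $M_s$ is at most that of the mixture. Every limit point of $M_s$ as $s\to0$ is therefore feasible and optimal for (1.1), and so equals $\hat M$.

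When a positive feasible table exists, the optimum of either method is unique and positive (Willekens et al. 1979, Theorem 1). For a route $e=(i,j)$, put
$$f_k=f_k(e)=\hat m_{ijk}/(c_{ij}\pi_k).$$
The Lagrange conditions give numbers $\lambda_e$, and numbers $x_v(k)$ for every node $v$, such that
$$h(f_k(e))=\lambda_e+x_i(k)-x_j(k).$$
Here $h(s)=\ln s$ for the entropy method and $h(s)=-s^{-2}$ for the modified Friedlander method. Both functions are increasing, and both satisfy the following for $s,s'>0$.

(H1) If $s\ge1/4$, then $s\min\{1,|h(s)-h(s')|\}\le C|s-s'|$.

(H2) If $s'\le1$, then $|s-s'|\le(s+s')\,|h(s)-h(s')|$.

(H3) If $s\ge1/2$ and $s'\le1/4$, then $h(s)-h(s')\ge1/2$.

For (H1), use the mean value theorem when $s'\ge s/2$, and $s\le2|s-s'|$ otherwise. For (H2), the case of the logarithm is again the mean value theorem, and for $-s^{-2}$ the right side equals $|s-s'|(1/s+1/s')^2$.

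The symbols $E$ and $P$ refer to the following independent random elements:

- a route $e=(i,j)$ with law $(c_{ij})$;
- categories $k,l,l'$ with law $\pi$;
- nodes $v,w$ with law $\operatorname{vol}/2$.

A subscript indicates averaging over the named variables only. Thus $E_kf_k=1$ on every route, and $\|\hat M-M^o\|=E|f_k-1|$. For any function $g$ of a node, $Eg(i)+Eg(j)=2Eg(v)$. By (1.2), every function $\psi$ with $|\psi|\le1$ satisfies
$$|E(f_k-1)\psi(i,k)|+|E(f_k-1)\psi(j,k)|\le\varepsilon.\tag{A1}$$

For a function $g$ of two nodes, put $\nabla g=g(i,w)-g(j,w)$. Define
$$X_{kl}(v,w)=x_v(k)-x_v(l)-x_w(k)+x_w(l).$$
This is antisymmetric in $(v,w)$ and in $(k,l)$, and
$$X_{ll'}=X_{lk}-X_{l'k},\qquad \nabla X_{kl}=h(f_k)-h(f_l).$$

Let $[s]_t$ denote the truncation of $s$ to $[-t,t]$, and let $\sigma(s)=\operatorname{sign}(s)\min\{s^2,1\}$. For $t>0$ put
$$z^t_{ll'}=\sigma(X_{ll'}/t),\qquad n_t(v,w)=E_{l,l'}|z^t_{ll'}(v,w)| .$$
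The function $n_t$ is symmetric, and $P_{l,l'}(|X_{ll'}|>t)\le n_t\le1$.

#### b. Two Basic Inequalities

**Lemma 1**

*If $g(v,w)$ is symmetric or antisymmetric, then $E|g-Eg|\le(2/\Phi)E|\nabla g|$.*

**Proof**

First let $g$ be a function of one node, with median $g_0$. Apply (1.3) to the sets $\{g>s\}$ for $s>g_0$ and $\{g<s\}$ for $s<g_0$, and integrate over $s$. This gives $2\Phi E|g-g_0|\le E|g(i)-g(j)|$. Hence
$$E|g-Eg|\le2E|g-g_0|\le E|g(i)-g(j)|/\Phi .$$
For two nodes, write $g-Eg=(g-E_vg)+E_v(g-E_wg)$ and apply this inequality to each term. ∎

**Lemma 2**

*Let $t>0$ and $D=|\nabla[X_{kl}]_t|$. Then*
$$E\,|f_k-f_l|\,D\le2t\varepsilon,\tag{A2}$$
$$E\,\mathbf 1(f_k\ge\tfrac14)\,f_k\min\{D,D^2\}\le Ct\varepsilon.\tag{A3}$$

**Proof**

Both $h$ and truncation are nondecreasing, so $(f_k-f_l)\nabla[X_{kl}]_t\ge0$. The left side of (A2) therefore equals
$$E(f_k-1)\nabla[X_{kl}]_t-E(f_l-1)\nabla[X_{kl}]_t .$$
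In each term, fix $w$ and the other category. Then (A1) bounds the term by $t\varepsilon$ in absolute value. Inequality (A3) follows from (A2) and (H1), because $D\le|h(f_k)-h(f_l)|$. ∎

#### c. Concentration of the Dual Variables

**Lemma 3**

*There is an absolute constant $\kappa\in(0,1)$ such that the following holds with $\delta=\kappa\Phi$. Let $\theta$ be either $\delta$ or $\pi_{\min}$. For $t>0$ put*
$$r_t=\min\{n_t,\theta\},\qquad \varepsilon_t=\varepsilon\max\{1,1/(\delta t)\}.$$
*Then $Er_t\le2\varepsilon_t/\delta$ and $E|\nabla r_t|\le C\varepsilon_t$.*

**Proof**

The constant $\kappa$ is chosen in Step 3, and the constants before that point do not depend on it. We drop the index $t$ from $z$, $n$, and $r$. Write $|y|_1=E_{l,l'}|y_{ll'}|$, so that $n=|z|_1$. Put
$$u=(1-r/\theta)z,\qquad G=|\nabla r|+|\nabla u|_1,\qquad N=Er .$$
Then $|u|_1=r(1-r/\theta)$, and so $G\le2\theta$. Also $G=0$ unless $n(p,w)<\theta$ at some end $p$ of $e$.

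*Step 1: a bound on one route.* Fix $e$, $w$, and such an end $p$, and let $q$ be the other end. We suppress the argument $w$. We have $|\nabla r|\le|\nabla z|_1$ and
$$u(p)-u(q)=\frac{r(q)-r(p)}\theta\,z(p)+\Big(1-\frac{r(q)}\theta\Big)\big(z(p)-z(q)\big).$$
Since $|z(p)|_1<\theta$, it follows that $G\le3|\nabla z|_1$.

Call a category $k$ *central* at $p$ if $P_l(|X_{lk}(p)|>2t)\le n(p)$. By averaging, some $k_0$ has $P_l(|X_{lk_0}(p)|>t)\le n(p)$. Every $k$ with $|X_{kk_0}(p)|\le t$ is then central. So the noncentral categories have probability at most $n(p)$.

For any $k$, put
$$y_l=[X_{lk}(p)/t]_4,\qquad y'_l=[X_{lk}(q)/t]_4,\qquad d_l=|y_l-y'_l| .$$
Let $\rho(d)=\min\{d,d^2/\delta\}$. This function is increasing, and $\rho(d+d')\le4\rho(d)+4\rho(d')$. Moreover,
$$|\sigma(s)-\sigma(s')|\le\delta|\sigma(s)|+2\rho(|s-s'|).\tag{A4}$$
To see this, put $d=|s-s'|$ and $a=\min\{|s|,1\}$. The left side is at most $\min\{2d,\,2ad+d^2\}$, and $2ad\le\delta a^2+d^2/\delta$.

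We claim that, if $|y_l|\le2$ or $|y_{l'}|\le2$, then
$$|\nabla z_{ll'}|\le\delta|z_{ll'}(p)|+8\rho(d_l)+8\rho(d_{l'}).\tag{A5}$$
By symmetry, assume $|y_{l'}|\le2$. If $d_{l'}>1$, the right side exceeds 2 and the claim is trivial. Otherwise $|y'_{l'}|\le3$. Since $\sigma$ is constant on each side of $[-1,1]$, the truncation at 4 has no effect on $z_{ll'}$, and
$$z_{ll'}(p)=\sigma(y_l-y_{l'}),\qquad z_{ll'}(q)=\sigma(y'_l-y'_{l'}).$$
Now (A4) gives (A5).

Let $k$ be central. If $\theta=\delta$, the pairs $(l,l')$ not covered by (A5) have probability at most $n(p)^2\le\delta n(p)$. If $\theta=\pi_{\min}$, a set of categories of probability at most $n(p)<\pi_{\min}$ is empty. In that case all pairs are covered and every category is central. In both cases,
$$|\nabla z|_1\le16E_l\rho(d_l)+3\delta n(p).$$
For noncentral $k$, which occur only when $\theta=\delta$, we use $G\le2\delta$. Thus, for every $k$,
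$$G\le48E_l\rho(d_l)+9\delta\,r(p)+2\delta\,\mathbf 1\big(n(p)<\theta,\ k\text{ not central at }p\big).\tag{A6}$$

*Step 2: averaging.* For every $e$, $w$, and $k$, the quantity $G$ is at most the sum of the right side of (A6) over the two ends $p$. Average over $k$ with the weight $f_k\mathbf 1(f_k\ge1/4)$, whose mean lies in $[3/4,1]$. Then average over $e$ and $w$.

With $D=|\nabla[X_{kl}]_{4t}|$ we have $d_l=D/t$, and so
$$\rho(d_l)\le\max\{1,1/(\delta t)\}\,\min\{D,D^2\}/t .$$
By (A3), the first term of (A6) contributes at most $C\varepsilon_t$. The second contributes at most $18\delta N$. By (A1) and the bound on noncentral categories, the third contributes at most $2\delta(2N+\varepsilon)$. Hence, for an absolute constant $C_1\ge1$,
$$EG\le C_1(\varepsilon_t+\delta N).\tag{A7}$$

*Step 3: continuation in $t$.* Each $u_{ll'}$ is antisymmetric in $(v,w)$ and so has mean zero, while $r$ is symmetric. The function $s(1-s/\theta)$ is 1-Lipschitz on $[0,\theta]$. By Lemma 1,
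$$N(1-N/\theta)\le E|u|_1+E|r-N|\le(2/\Phi)\,EG .$$
Choose $\kappa=1/(8C_1)$. Then (A7) gives
$$N(3-4N/\theta)\le\varepsilon_t/\delta .\tag{A8}$$

If $\varepsilon_t/\delta\ge\theta/2$, then $N\le\theta\le2\varepsilon_t/\delta$. Otherwise $\varepsilon_s/\delta<\theta/2$ for every $s\ge t$, so (A8) excludes the value $Er_s=\theta/2$ for all these $s$. But $Er_s$ is continuous in $s$ and tends to zero as $s\to\infty$. Hence $N<\theta/2$, and (A8) gives $N\le\varepsilon_t/\delta$.

The bound on $E|\nabla r|$ now follows from (A7). ∎

**Lemma 4**

*For $0<t\le1$, we have $En_t\le C\varepsilon/(\Phi^2t)$.*

**Proof**

Apply Lemma 3 with $\theta=\delta$ at the scale $T=1/\delta$, and put $\chi=1-r_T/\delta$. Then $\chi$ is symmetric, takes values in $[0,1]$, and satisfies
$$E(1-\chi)\le C\varepsilon/\Phi^2,\qquad E|\nabla\chi|\le C\varepsilon/\Phi,\qquad E\chi n_T\le Er_T\le C\varepsilon/\Phi.\tag{A9}$$

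We first show that
$$E\,\chi(i,w)\,\mathbf 1(f_l<\tfrac14)\le C\varepsilon/\Phi .\tag{A10}$$
If $f_l<1/4$, then
$$E_k\mathbf 1(f_k\ge\tfrac12)(f_k-f_l)\ge\tfrac12E_k\mathbf 1(f_k\ge\tfrac12)f_k\ge\tfrac14 .$$
When $f_k\ge1/2$ and $f_l<1/4$, (H3) gives $\nabla X_{kl}\ge1/2$. Since $T\ge1$, either $|X_{kl}(i,w)|>T$ or $|\nabla[X_{kl}]_{2T}|\ge1/2$. One quarter of the left side of (A10) is therefore at most
$$E\,\chi(i,w)f_k\mathbf 1(|X_{kl}(i,w)|>T)+2E\,|f_k-f_l|\,|\nabla[X_{kl}]_{2T}| .$$
By (A1) and (A2), this is at most $2E\chi n_T+\varepsilon+8T\varepsilon$. This proves (A10).

Now let $z=z^t_{ll'}$ and $D=|\nabla[X_{ll'}]_t|\le2$. We have
$$|\nabla(\chi z)|\le|\nabla\chi|+\chi(i,w)|\nabla z|,\qquad |\nabla z|\le\frac Dt\Big(|z(i,w)|^{1/2}+|z(j,w)|^{1/2}\Big).$$
Where $f_l<1/4$, use $|\nabla z|\le2$ and (A10). Elsewhere, use the Cauchy-Schwarz inequality together with $E\,\mathbf 1(f_l\ge1/4)D^2\le Ct\varepsilon$, which follows from (A3). The result is
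$$E|\nabla(\chi z)|\le C\varepsilon/\Phi+C\sqrt{\varepsilon\,En_t/t}.$$
Since $\chi z$ is antisymmetric, Lemma 1 and (A9) give
$$En_t\le E(1-\chi)+E|\chi z|\le\frac{C\varepsilon}{\Phi^2}+\frac C\Phi\sqrt{\frac{\varepsilon\,En_t}t}.$$
Solving for $En_t$ and using $t\le1$ proves the lemma. ∎

#### d. Return to the Primal Variables

**Lemma 5**

*Let $1\le T\le A$, and suppose that $En_t\le A\varepsilon/t$ for $0<t\le T$. Then*
$$\|\hat M-M^o\|\le C\varepsilon\big(A/T+\sqrt A\,\ln(2+T/\varepsilon)\big).$$

**Proof**

Put $Z=\mathbf 1(f_l\le1)|f_k-f_l|$. Since $E_kf_k=1$,
$$\|\hat M-M^o\|=2E(1-f_l)^+\le2EZ .$$
Let $Y=\max\{|X_{kl}(i,w)|,|X_{kl}(j,w)|\}$. For $t\le T$, (A1) gives
$$E(f_k+f_l)\mathbf 1(Y>t)\le4En_t+2\varepsilon\le6A\varepsilon/t.\tag{A11}$$
On $\{Y\le t\}$, truncation at $t$ has no effect. So (H2) and (A2) give
$$E\,\mathbf 1(Y\le t)\,Z^2/(f_k+f_l)\le2t\varepsilon.\tag{A12}$$

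We split $EZ$ according to the value of $Y$.

- The range $Y>T$ contributes at most $6A\varepsilon/T$, by (A11).
- Each range $t/2<Y\le t$ with $t\le T$ contributes at most $C\varepsilon\sqrt A$, by (A11), (A12), and the Cauchy-Schwarz inequality.
- A range $Y\le t$ with $t\le\min\{\varepsilon,T\}$ contributes at most $2\varepsilon$, by (A12) and $E(f_k+f_l)=2$.

At most $C\ln(2+T/\varepsilon)$ ranges of the second kind are needed. ∎

Bound (2.1) follows from Lemmas 4 and 5 with $T=1$ and $A=C/\Phi^2$.

For (2.2) we may assume $\varepsilon\le\Phi$, since otherwise the bound is trivial. Use Lemma 3 with $\theta=\pi_{\min}$. Since $n_t\le r_t/\pi_{\min}$, the hypothesis of Lemma 5 holds with $T=1/\delta$ and $A=2/(\delta^2\pi_{\min})$. Also $T/\varepsilon\le C/\varepsilon^2$. This gives (2.2) and completes the proof of Theorem 1. ∎

### Proof of Corollary 1 and Corollary 2

We have $\|M^{(2)}-M^o\|=\sum_{i,k}|b_{ik}-O_i\pi_k|\le\varepsilon$. If $M$ is feasible and $\|M-M^o\|=\eta$, then $\varepsilon\le2\eta$. Corollary 1 follows from the triangle inequality, since $s\le F(s,\Phi)$ and $F(2s,\Phi)\le2F(s,\Phi)$.

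For Corollary 2, note that both objective functions are sums over routes. The restriction of $\hat M$ to a component is therefore the estimate for its own faces, with the same $\pi$.

Let the components have weights $\omega_s$ and, after rescaling, heterogeneities $\varepsilon^{(s)}$. Deleting a route changes the discrepancy at each of its ends by at most twice its weight. Hence $\sum\omega_s\varepsilon^{(s)}\le\varepsilon+4\eta$. By Theorem 1 and concavity, the components contribute at most $CF(\varepsilon+4\eta,\Phi)$. The deleted routes contribute at most $2\eta$. ∎

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

The tables below are not normalized, and $W$ denotes their total. The constants in $O(\cdot)$ are absolute. We use three elementary facts.

(a) Suppose that every node can send its volume along a path to one root, so that no route carries more than $R$ times its weight. Then the conductance is at least $1/R$. Indeed, the side of a cut that does not contain the root has volume at most $R$ times the weight of the cut.

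(b) If the routes form a forest, the faces determine the table. This follows by removing leaves one at a time.

(c) The heterogeneity relative to the national profile is at most twice the heterogeneity relative to any other profile. This holds because the national profile is the volume-weighted mean of the profiles of the nodes.

### Proof of Theorem 2

*Part (i).* Take $\Phi_0\le1/4$ and put $a=4\Phi$. Let the network be a path of $2H$ routes whose nodes are alternately origins and destinations. Counted from either end to the middle, the weights are $1,(1+a),\dots,(1+a)^{H-1}$. Then
$$W=2\big((1+a)^H-1\big)/a .$$
Choose the least $H$ with $W\ge2/\varepsilon$. Then $W\le6/\varepsilon$. Also $(1+a)^H\ge a/\varepsilon\ge\varepsilon^{-1/2}$, so that $H\ge\ln(1/\varepsilon)/(2a)$.

Divide each route equally between two categories. Then move an amount $1/2$ from one category to the other, in opposite directions on consecutive routes.

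The national profile is $(1/2,1/2)$, and so is the profile of every interior node. The heterogeneity is therefore $2/W\le\varepsilon$. By (b), the table is the only feasible one. Its distance from $M^o$ is
$$\frac{2H}W\ge\frac{\varepsilon\ln(1/\varepsilon)}{24\Phi}.$$
Since $\varepsilon\le1/16$, this has the required order.

Take the middle node as the root. A route of weight $(1+a)^t$ carries at most $2\sum_{s\le t}(1+a)^s\le(4/a)(1+a)^t$. By (a), the conductance is at least $\Phi$.

*Part (ii).* Let $n\ge2$ and $B\ge n^2$. The letters $o,O$ denote origins and $d,D$ destinations. The *level* of a node is its last subscript. The network has three parts.

1. *The chain.* For $r=1,\dots,n$, take the path $d_{r1},o_{r1},d_{r2},o_{r2},\dots,d_{rn},o_{rn}$. For odd $r<n$, join $o_{rn}$ to $o_{r+1,n}$ through a new destination of level $n$. For even $r<n$, join $d_{r1}$ to $d_{r+1,1}$ through a new origin of level 1. The result is a single path. Its routes have weight 1 and carry, alternately, category 1 only and category 2 only.

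2. *The trunk.* This is the path $D_0,O_0,D_1,O_1,\dots,D_n,O_n$. Its first route has weight $B$ and profile $p=(n,n,1)/(2n+1)$. Its other routes have weight $n$ and profile $(1/2,1/2,0)$.

3. *The minor routes.* For all $r$ and $2\le s\le n$, join $o_{rs}$ to $D_{s-1}$, and $O_s$ to $d_{r,s-1}$. These routes have weight $1/n$ and carry category 3 only.

The total is $W=B+O(n^2)$.

*Uniqueness.* The level of the origin minus that of the destination equals 1 on the minor routes, and 0 or $-1$ on the others. The faces determine
$$\sum_{i,j}m_{ij3}\,\big(\operatorname{level}(i)-\operatorname{level}(j)\big).$$
In our table this sum equals the total weight of the minor routes. Every feasible table must therefore fill the minor routes with category 3. The other routes form a forest, so by (b) there is only one feasible table.

*Heterogeneity.* Every node has the profile $p$, with the following exceptions. The two ends of the chain and the nodes $O_0,O_1,O_n,D_n$ each have an absolute discrepancy $O(1)$. At most $3n$ nodes of the chain have no minor route, and each has discrepancy $O(1/n)$. By (c), the heterogeneity is $O(1/B)$.

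*Conductance.* Take $D_0$ as the root. Every node of the chain has a minor route or is adjacent to a chain node that has one. Send its volume over that minor route and then along the trunk. Each route of the chain and each minor route carries $O(1)$. Each trunk route of weight $n$ carries $O(n^2)$, and the first trunk route carries $O(B)$. So (a) applies with $R=O(n)$.

*Distance.* Two consecutive routes of the chain contribute $2(1-\pi_1)+2(1-\pi_2)\ge2$ to the unnormalized distance from $M^o$. The chain has more than $n^2$ routes. Hence $\|M-M^o\|\ge n^2/W$.

Finally, for a large absolute constant $C_2$, take $n=\lfloor1/(C_2\Phi)\rfloor$ and $B=C_2/\varepsilon$. Then $n\ge2$ if $\Phi_0$ is small enough, and $B\ge n^2$ because $\varepsilon\le\Phi^2$. The conductance is at least $\Phi$, the heterogeneity is at most $\varepsilon$, and $n^2/W\ge c_0\varepsilon/\Phi^2$. ∎

### Proof of Theorem 3

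The construction uses a chain of doubling equations, a device also found in De Loera and Onn (2006). Here the chain must keep working when every entry of the initial table on a route is positive.

*The network.* Let $e_1,e_2,e_3$ be the unit vectors of the categories, and put
$$\alpha=e_1-e_2,\qquad\beta=e_2-e_3,\qquad\gamma=e_3-e_1,\qquad g_t=(3/2)^t .$$
Let $\lambda>0$ be a small absolute constant. The destinations are $P^t_r$ and $Q^t_r$, for $0\le t\le N$ and $r\in\{0,1,2\}$ taken modulo 3.

A *link* $(Q,P)$ of layer $t$ and type $e_a-e_b$ is an origin with just two routes, one to $Q$ and one to $P$. In the initial table, each of the two routes carries $g_t$ of category $a$, $g_t$ of category $b$, and $\lambda g_t$ of the remaining category. Layer $t$ has these links:

- of type $\beta$, the links $(Q^t_r,P^t_r)$ for all $r$;
- of type $\gamma$, the links $(Q^t_r,P^t_{r+1})$ for all $r$;
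- of type $\alpha$, if $t<N$, the links $(Q^t_r,P^{t+1}_0)$ and $(Q^{t+1}_0,P^t_r)$ for $r=1,2$;
- of type $\alpha$, if $t=N$, the links $(Q^N_r,P^N_r)$ for $r=1,2$.

Take the flow matrix and the departures from the initial table. Each origin sends the same profile along both of its routes, so the initial table is $M^{(2)}$. Its total $W$ is of order $g_N$.

The routes of layer $t$ have weight at least $2g_t$. They form a connected network, which reaches $P_0^{t+1}$ when $t<N$. The nodes of layers $0,\dots,t$ have total volume $O(g_t)$. Thus (a) applies with root $P^N_0$ and $R=O(1)$. Every category has a share at least $\lambda/3$ at every origin. This proves (i).

*The arrivals.* Start with the arrivals of the initial table, and add $-s\alpha$ at $P^0_0$ and $s\alpha$ at $Q^0_0$. Choose the largest $s$ for which the three faces are feasible. It exists by compactness, and $s\ge0$.

Any feasible table arises from the initial one by choosing a vector $J$ for each link, adding it on the route to $P$, and subtracting it on the route to $Q$. For a link of layer $t$ and type $e_a-e_b$, the conditions on $J$ are that its components sum to zero, that $|J_a|,|J_b|\le g_t$, and that the remaining component is at most $\lambda g_t$ in absolute value. Call $J_a$ the *value* of the link. Then $J$ equals the value times the type, up to $O(\lambda g_t)$.

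The arrival constraints say that the vectors $J$ at each destination sum to zero, except at $P^0_0$ and $Q^0_0$, where they sum to $-s\alpha$.

*Doubling.* For any numbers $\xi_1,\xi_2,\xi_3$,
$$\xi_1\alpha+\xi_2\beta+\xi_3\gamma=(\xi_1-\xi_3,\ \xi_2-\xi_1,\ \xi_3-\xi_2).$$
At a destination of layer $t$, three numbers therefore agree up to $O(\lambda g_t)$: the value of its $\beta$-link, the value of its $\gamma$-link, and the total value of its $\alpha$-links. At $P^0_0$ and $Q^0_0$, the last of these is replaced by $s$.

The $\beta$- and $\gamma$-links of a layer form one cycle. Each $\alpha$-link of the layer is the only $\alpha$-link at some destination of that layer. So all links of layer $t$ have value $y_t+O(\lambda g_t)$ for a single number $y_t$. The constraints at $P^0_0$ and $P^{t+1}_0$ then give
$$s=y_0+O(\lambda),\qquad y_{t+1}=2y_t+O(\lambda g_t).\tag{B1}$$
In particular $s=O(1)$. The normalized discrepancy in (ii) is $4s/W$, which is at most $\eta$ when $N$ is large.

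*Saturation.* Giving each link of layer $t$ the vector $2^t$ times its type solves the arrival equations exactly with $s=1$. This solution leaves the third category of each link unchanged.

Consider any feasible table. If it had $|J_a|,|J_b|<g_t$ on every link, we could add a small multiple of this solution and increase $s$. That contradicts the choice of $s$. So some layer $t$ has $|y_t|\ge(1-O(\lambda))g_t\ge g_t/2$.

For small $\lambda$, (B1) shows that $|y_t|\ge g_t/2$ implies $|y_{t+1}|\ge g_{t+1}/2$. Hence $|y_N|\ge g_N/2$. Since $W=O(g_N)$, the normalized distance of the table from $M^{(2)}$ is bounded below by an absolute constant. This proves (iii). ∎
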